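# Conic programming: weighted homogenization and unique certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We attach to every conic program over a semialgebraic cone a canonical symmetric matrix of weights. It decides feasibility, and it can be verified without using faces or the dual cone. As a consequence, conic feasibility is in $\mathrm{NP}_{\mathbb R}\cap\text{co-NP}_{\mathbb R}$ for all closed convex cones with non-empty interior that are given by a formula in densely encoded polynomials. For semidefinite and hyperbolic programs the whole certificate can be made unique. This strengthens Ramana's theorem to membership in $\mathrm{UP}_{\mathbb R}\cap\text{co-UP}_{\mathbb R}$.

## 1. Introduction

The feasibility problem of conic programming asks whether a convex cone $K$ meets an affine space $L$. A positive answer is proved by exhibiting a point. A negative answer is harder to prove, because $K$ and $L$ may be disjoint and still at distance zero.

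For semidefinite programming this difficulty was overcome by Ramana [21]. He showed that the problem is in $\mathrm{NP}_{\mathbb R}\cap\text{co-NP}_{\mathbb R}$, in the Blum–Shub–Smale model of computation [3]. Naldi and Sinn [16, Theorems 3.4 and 4.7] derived this result from facial reduction on a homogenized program. Their argument gives the same complexity bound for every family of regular cones with a polynomial-time membership test, under two further hypotheses: the cones are *nice*, and their *duals* also have a polynomial-time membership test.

The first hypothesis fails for some semialgebraic cones. The second is, to our knowledge, not available even for hyperbolicity cones of cubics. Moreover, every step of facial reduction involves a choice, so a program has many certificates.

We keep the homogenization and replace facial reduction by a single rescaling. If the homogeneous constraints are relaxed by $t>0$, the solutions in the unit ball form a convex body, which may collapse as $t\to0$. We show that exactly one symmetric matrix $\Lambda$ has the property that $t^{-\Lambda}$ compensates for the collapse. This matrix is the main part of our certificates.

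### 1.1. Main results

In Section 2 we construct the weight matrix $\Lambda$ (Theorem 2.3). It distinguishes feasible, weakly infeasible, strongly infeasible and stably infeasible programs (Theorem 2.5).

In Section 3 we remove both hypotheses of Naldi and Sinn. Theorem 3.4 places feasibility in $\mathrm{NP}_{\mathbb R}\cap\text{co-NP}_{\mathbb R}$ for **every** closed convex semialgebraic cone with non-empty interior. The cone is part of the input, as a quantifier-free formula in densely encoded polynomials. For rational data, any polynomial-time membership test for $K$ suffices, and the problem is in $\exists\mathbb R\cap\forall\mathbb R$ (Theorem 3.5).

In Section 4 we strengthen the conclusion. Semidefinite feasibility is in $\mathrm{UP}_{\mathbb R}\cap\text{co-UP}_{\mathbb R}$: there is a polynomial-time verifier for which every instance, feasible or not, has **exactly one** certificate (Theorem 4.5). The same holds for hyperbolic programming in the dense encoding (Theorem 4.4).

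For real data and general cones, some assumption on the encoding is needed. We prove in Appendix A that a verifier which can only evaluate a hyperbolic polynomial needs exponentially many evaluations. All our results concern checking certificates, and we make no claim about the cost of finding them.

### 1.2. Previous work

Other proofs of Ramana's theorem were given by Klep and Schweighofer [10] and by Liu and Pataki [12]. Lourenço, Muramatsu and Tsuchiya [14] show that each of the four classical feasibility types of semidefinite programs is in $\mathrm{NP}_{\mathbb R}\cap\text{co-NP}_{\mathbb R}$. These certificates are not unique, and we know of no earlier bound by unambiguous classes.

For general cones, facial reduction is due to Borwein and Wolkowicz [4], and the role of niceness was identified by Pataki [18]. The certificates for arbitrary cones in [13, 16] do not need semialgebraicity, but checking them requires membership in duals of faces. For a hyperbolicity cone, the barrier certifies every point in the *interior* of the dual cone, see Lee, Papp and Varga [11]. Facial reduction needs points on its boundary. Hyperbolic programs also cannot in general be lifted to semidefinite ones, according to the recent preprint [17].

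Several of our tools have precedents.

- Perturbation by $tI$ combined with the barrier $\log\det$ is used by Sremac, Woerdeman and Wolkowicz [23].
- Power laws in degenerate semidefinite programs are studied by Pataki and Touzov [19].
- The search for a canonical one-parameter subgroup is modelled on Kempf's work [9].
- Cutting away the cone behind an outside point is the idea of Yudin and Nemirovskii for membership oracles, see [7, §4.3].
- Obtaining unambiguity from a canonical solution parallels Jurdziński's theorem on parity games [8].

## 2. Weighted homogenization of the general conic program

Throughout, $K\subset\mathbb R^N$ is a closed convex semialgebraic cone and $e\in\operatorname{int}K$. We write $L=a_0+\operatorname{span}(a_1,\dots,a_m)$ with $a_1,\dots,a_m$ linearly independent, and put $n=m+1$. The Euclidean norm is $|\cdot|$, and $\varepsilon_0,\dots,\varepsilon_m$ is the standard basis of $\mathbb R^n$. A *convex body* is a compact convex set with non-empty interior.

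"For small $t$" means for all sufficiently small $t>0$. We write $f\asymp g$ if $c^{-1}g\le f\le cg$ for small $t$, with a constant $c$ independent of all variables. For a symmetric matrix $\Lambda$ we put $t^\Lambda=\exp(\Lambda\log t)$.

### 2.1. Feasibility types

We use the terminology of [16].

**Definition 2.1.** A feasible program $K\cap L$ is *strongly feasible* if $L$ meets $\operatorname{int}K$, and *weakly feasible* otherwise. An infeasible program is *strongly infeasible* if $K$ and $L$ have positive distance, and *weakly infeasible* otherwise. It is *stably infeasible* if all $m$-dimensional affine spaces near $L$ miss $K$. The *feasibility type* records which of these properties hold.

### 2.2. The weight matrix

For $x=(x_0,\dots,x_m)$ let $A(x)=x_0a_0+\dots+x_ma_m$. For $0\le t\le1$ define
$$C_t=\{x\in\mathbb R^n:\ A(x)+te\in K,\ \ x_0+t\ge0,\ \ |x|\le1\}.$$
These compact convex sets decrease to $C_0$ as $t\to0$. There is $c>0$ such that every $C_t$ contains the ball of radius $ct$ around the origin.

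**Definition 2.2.** A symmetric $n\times n$ matrix $\Lambda$ is a *weight matrix* of the program if, for small $t$, the sets $D_t=t^{-\Lambda}C_t$ contain one fixed ball and lie in another. The balls have positive radii and arbitrary centers.

**Theorem 2.3.** *There is exactly one weight matrix. Its eigenvalues are rational and lie in $[0,1]$. As $t\to0$, the sets $D_t$ converge to a convex body $D$. In particular, each compact subset of $\operatorname{int}D$ lies in $D_t$ for small $t$, and each point outside $D$ is outside $D_t$ for small $t$.*

The proof rests on a lemma about norms. We use Puiseux's theorem in the following form [1, Chapters 2–3]: a semialgebraic function on $(0,1]$ either vanishes for small $t$, or is asymptotic to $ct^w$ with $c\neq0$ and $w\in\mathbb Q$. In particular, it converges as $t\to0$ if it is bounded.

**Lemma 2.4.** *Let $\|\cdot\|_t$, $0<t\le1$, be norms on $\mathbb R^n$. Suppose that $\|v\|_t$ is semialgebraic in $(t,v)$ and nondecreasing in $t$. Then there is a unique symmetric matrix $\Lambda$ with*
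$$\|t^{-\Lambda}v\|_t\asymp|v|.$$
*Its eigenvalues are rational. For fixed $v\ne0$, the function $\|v\|_t$ has order $t^{\nu(v)}$, where $\nu(v)$ is the least eigenvalue in whose eigenspace $v$ has a nonzero component.*

*Proof.* For $v\ne0$ define $\nu(v)\in\mathbb Q$ by $\|v\|_t\sim ct^{\nu(v)}$, and put $\nu(0)=\infty$. By the triangle inequality, the sets $V_w=\{v:\nu(v)\ge w\}$ form a chain of subspaces. So $\nu$ takes finitely many finite values $\lambda_1<\dots<\lambda_r$. Put $\lambda_{r+1}=\infty$, and let $\Lambda$ act as $\lambda_i$ on $V_{\lambda_i}\cap V_{\lambda_{i+1}}^\perp$. Then $\nu$ has the stated description.

If $v$ is an eigenvector of $\Lambda$, then $\|t^{-\Lambda}v\|_t$ has a positive finite limit. Expanding in an eigenbasis gives $\|t^{-\Lambda}v\|_t\le c|v|$ for all $v$ and small $t$. This function is semialgebraic in $t$, because the $\lambda_i$ are rational. Hence
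$$h(v)=\lim_{t\to0}\|t^{-\Lambda}v\|_t$$
exists and is a seminorm. The convergence is uniform on the unit sphere, since all these functions of $v$ are $c$-Lipschitz.

For $0<s<1$, monotonicity gives
$$h(s^\Lambda v)=\lim_{t\to0}\|(st)^{-\Lambda}s^\Lambda v\|_{st}=\lim_{t\to0}\|t^{-\Lambda}v\|_{st}\le h(v).$$
So the subspace $\{h=0\}$ is invariant under the symmetric matrix $s^\Lambda$. If it were nonzero, it would contain an eigenvector of $\Lambda$, but $h$ is positive on eigenvectors. Thus $h$ is a norm, which proves existence.

If $\Lambda'$ has the same property, then $\|v\|_t\asymp|t^{\Lambda'}v|$. So $V_w$ is the sum of the eigenspaces of $\Lambda'$ with eigenvalue at least $w$. These subspaces determine a symmetric matrix, and $\Lambda'=\Lambda$. ∎

*Proof of Theorem 2.3.* Apply the lemma to
$$\|v\|_t=\max_{x\in C_t}|\langle v,x\rangle|.$$
For any symmetric $\Lambda$ we have $\|t^{-\Lambda}v\|_t=\max_{x\in D_t}|\langle v,x\rangle|$. For a weight matrix this is $\asymp|v|$, which proves uniqueness.

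Now let $\Lambda$ be the matrix of the lemma. Its eigenvalues lie in $[0,1]$, because $ct|v|\le\|v\|_t\le|v|$. The sets $D_t$ are uniformly bounded for small $t$. Their support functions are semialgebraic in $t$ and uniformly Lipschitz. So they converge, uniformly on the sphere, to the support function of a compact convex set $D$.

We have $0\in D$, and $\max_{x\in D}|\langle v,x\rangle|>0$ for all $v\ne0$. Hence $D$ has non-empty interior. The last assertion of the theorem follows from the uniform convergence, and it shows that $\Lambda$ is a weight matrix. ∎

### 2.3. Reading off the feasibility type

**Theorem 2.5.** *Let $\Lambda$ be the weight matrix, and let $\nu=\nu(\varepsilon_0)$ be the least eigenvalue in whose eigenspace $\varepsilon_0$ has a nonzero component. Fix any $y\in\operatorname{int}D$. The program is*

1. *feasible if and only if $\nu=0$;*
2. *strongly infeasible if and only if $\nu=1$;*
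3. *weakly infeasible if and only if $0<\nu<1$;*
4. *stably infeasible if and only if $\Lambda=I$;*
5. *strongly feasible if and only if $\Lambda=0$ and $A(y)\in\operatorname{int}K$.*

*Proof.* By compactness, $\|v\|_t\to0$ if and only if $v\perp C_0$. Hence $\ker\Lambda=\operatorname{span}C_0$. The program is feasible exactly when $x_0$ does not vanish identically on $C_0$. This gives (1).

Since $e$ is interior, $K$ and $L$ have positive distance exactly when $L+\delta e$ misses $K$ for some $\delta>0$. Suppose that it does. If $x\in C_t$ and $x_0>0$, then $L+(t/x_0)e$ meets $K$, so $t/x_0>\delta$. Thus $-t\le x_0\le t/\delta$ on $C_t$, and $\nu=1$.

Otherwise, for each $\delta>0$ there is $x$ with $x_0=1$ and $A(x)+\delta e\in K$. Then $(t/\delta)x\in C_t$ for small $t$. So $\|\varepsilon_0\|_t/t\to\infty$ and $\nu<1$. This proves (2), and (3) follows.

For (4), we first check that stable infeasibility is equivalent to $C_0=\{0\}$; compare [16, Theorem 2.10]. This condition implies infeasibility, and it is open in $a_0,\dots,a_m$ by compactness of the sphere. If it fails for an infeasible program, then $K$ contains a nonzero direction $v$ of $L$. Tilting $v$ to $v+\delta e\in\operatorname{int}K$ gives affine spaces arbitrarily close to $L$ that meet $K$.

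If $\Lambda=I$, then $C_0\subset\ker\Lambda=\{0\}$. Conversely, suppose $C_0=\{0\}$. The closed convex set $S=\{x:A(x)+e\in K,\ x_0\ge-1\}$ has trivial recession cone, so it is bounded. Since $C_t\subset tS$, all eigenvalues of $\Lambda$ equal $1$.

Finally, if the program is strongly feasible, the set $\{x:A(x)\in\operatorname{int}K,\ x_0>0,\ |x|<1\}$ is non-empty. It then equals $\operatorname{int}C_0$ by [22, Theorems 6.5 and 6.7]. Thus $\Lambda=0$, $D=C_0$ and $A(y)\in\operatorname{int}K$. Conversely, if $\Lambda=0$ and $A(y)\in\operatorname{int}K$, then $y\in\operatorname{int}C_0$. So $y_0>0$, and $A(y)/y_0\in L\cap\operatorname{int}K$. ∎

## 3. Infeasibility certificates

By Theorem 2.5, it suffices to certify that a given matrix is the weight matrix. We do this with finitely many points inside and outside $D_t$.

### 3.1. Cages

**Definition 3.1.** A *cage* in $\mathbb R^n$ consists of *inner points* $y^0,\dots,y^n$ and $y_{ji}$, *outer points* $z_j$, vectors $\ell_j$ and $\ell_{ji}$, and a number $\eta>0$. Here $1\le i\le n$ and $1\le j\le k$, with $k\le2n$. We require that

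1. $y^0,\dots,y^n$ are affinely independent;
2. $\langle\ell_{ji},z_j-y_{ji'}\rangle$ is positive for $i=i'$ and zero for $i\ne i'$;
3. $|\ell_{ji}-\ell_j|<\eta$;
4. $\operatorname{conv}(\ell_1,\dots,\ell_k)$ contains $\pm n\eta\varepsilon_0,\dots,\pm n\eta\varepsilon_m$.

A set *fits* the cage if it contains all inner points and no outer point.

We store the coefficients of the convex combinations in (4) with the cage. A cage then consists of $O(n^3)$ real numbers, and (1)–(4) can be checked in polynomial time.

**Lemma 3.2.**

1. *For every cage there are two balls such that each convex set fitting the cage contains the first and lies in the second.*
2. *For every convex body $D$ there is a cage with inner points in $\operatorname{int}D$ and outer points outside $D$.*

*Proof.* (1) Let $S$ be convex and fit the cage. It contains the simplex with vertices $y^0,\dots,y^n$, which gives the first ball.

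By condition (4), for every $x$ there is $j$ with $\langle\ell_j,x\rangle\ge\eta|x|$. For this $j$ and all $i$,
$$\langle\ell_{ji},x-z_j\rangle\ge(\eta-|\ell_{ji}-\ell_j|)\,|x|-\langle\ell_{ji},z_j\rangle .$$
The right side is positive when $|x|$ exceeds a radius that depends only on the cage. By condition (2), the vectors $z_j-y_{ji}$ form a basis, and for such $x$ we have $x-z_j=\sum_ic_i(z_j-y_{ji})$ with all $c_i>0$. Therefore
$$z_j=\frac{x+\sum_ic_iy_{ji}}{1+\sum_ic_i}.$$
Since $z_j\notin S$, we conclude that $x\notin S$.

(2) Call a boundary point of $D$ *smooth* if it has a unique supporting hyperplane. A convex body is the intersection of its supporting half-spaces at smooth points [22, Theorem 18.8]. Since $D$ is bounded, the origin is interior to the convex hull of the outer unit normals at these points. By Steinitz's theorem, it is interior to the convex hull of $k\le2n$ of them, say $\ell_j$ at $b_j$. Choose $\eta$ so that condition (4) holds.

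For each $j$ choose a basis $\ell_{j1},\dots,\ell_{jn}$ that satisfies condition (3) and has average $\ell_j$. Its dual basis satisfies $\langle\ell_j,v_{ji}\rangle=1/n$. The ray $b_j-\mathbb R_+v_{ji}$ meets $\operatorname{int}D$, since otherwise separation would give a second supporting hyperplane at $b_j$.

Fix $\delta>0$ with $b_j-\delta v_{ji}\in\operatorname{int}D$ for all $i$ and $j$. Take $z_j\notin D$ so close to $b_j$ that the points $y_{ji}=z_j-\delta v_{ji}$ are still interior. Finally, choose affinely independent points $y^0,\dots,y^n\in\operatorname{int}D$. ∎

**Theorem 3.3.** *A symmetric matrix $\Lambda$ is the weight matrix if and only if there is a cage such that, for small $t$,*
$$t^\Lambda y\in C_t\ \text{ for all inner points }y,\qquad t^\Lambda z\notin C_t\ \text{ for all outer points }z.$$
*In particular, $K\cap L=\emptyset$ if and only if such a matrix and cage exist with $\varepsilon_0\perp\ker\Lambda$.*

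*Proof.* The condition says that $D_t$ fits the cage for small $t$. It is sufficient by Lemma 3.2(1), and necessary by Theorem 2.3 and Lemma 3.2(2). The last claim is Theorem 2.5(1). ∎

### 3.2. Membership in co-NP$_{\mathbb R}$

A polynomial of degree $\delta$ in $N$ variables is *densely encoded* if all its $\binom{N+\delta}{\delta}$ real coefficients are listed. For bounded degree this is no restriction. A *dense formula* is a Boolean combination of sign conditions on densely encoded polynomials. We assume nothing about the individual polynomials.

**Theorem 3.4.** *Consider inputs consisting of an affine space $L$ and a dense formula that is promised to define a closed convex cone $K$ with non-empty interior. The feasibility problem is in $\mathrm{NP}_{\mathbb R}\cap\text{co-NP}_{\mathbb R}$. So is the problem of recognizing each feasibility type.*

*Proof.* The certificate has three parts.

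- A point $e$, with the vertices of a simplex in $K$ that contains $e$ in its interior.
- A symmetric matrix $\Lambda$, with the nondecreasing list of its eigenvalues.
- A cage.

The verifier checks the simplex and the conditions of Definition 3.1. It checks the list against the characteristic polynomial of $\Lambda$, and computes the spectral projectors $P_\lambda$ by Lagrange interpolation.

It remains to decide, for $O(n^2)$ points $y$, whether $t^\Lambda y=\sum_\lambda t^\lambda P_\lambda y$ lies in $C_t$ for small $t$. For each polynomial $g$ in the formula, of degree $\delta$ say, expand
$$g\Big(se+\sum_\lambda s_\lambda A(P_\lambda y)\Big).$$
There are at most $n+1\le N+2$ variables, so the number of terms is at most
$$\binom{N+2+\delta}{\delta}\le(\delta+1)^2\binom{N+\delta}{\delta}.$$
Substitute $s=t$ and $s_\lambda=t^\lambda$ formally, and collect terms with equal exponents. For small $t$ the sign is that of the lowest nonzero term, or zero if there is none. This takes polynomial time, as exponents are only added and compared. The other two constraints of $C_t$ are treated in the same way.

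By Theorem 3.3, an accepted certificate exists, and every accepted certificate contains the weight matrix for its point $e$. Theorem 2.5 now gives the type. In part (5), take for $y$ the barycenter of $y^0,\dots,y^n$, and test whether $A(y)-te\in K$ for small $t$. ∎

### 3.3. Rational data

For rational data the dense encoding is unnecessary. The class $\exists\mathbb R$ consists of the binary languages in $\mathrm{NP}_{\mathbb R}$ whose verifier uses only rational constants [5], and $\forall\mathbb R$ consists of their complements. A *decision circuit* has rational constants and gates for $+,-,\times$ and sign tests. Every polynomial-time membership test with rational constants yields such circuits of polynomial size.

**Theorem 3.5.** *Consider inputs consisting of a rational affine space $L$ and a decision circuit that is promised to define a closed convex cone $K$ with non-empty interior. The feasibility problem is in $\exists\mathbb R\cap\forall\mathbb R$.*

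*Proof.* Membership in $\exists\mathbb R$ is clear. For the other half we combine cages with a radius bound, a standard device used for instance in [15, 20].

Let $s$ be the bit size of the input. With one new variable per gate, feasibility becomes the solvability of a Boolean combination of quadratic sign conditions, of size polynomial in $s$. If this system is solvable, it has a solution with all coordinates at most $R=2^{2^{s^c}}$ in absolute value, where $c$ is an absolute constant [2]. The verifier computes $R$ by repeated squaring.

For $e\in K$ put
$$S=\{x:\ A(x)+e\in K,\ \ x_0\ge-1,\ \ |x_i|\le R(x_0+1)\text{ for }i\ge1\}.$$
This closed convex set contains $0$. Its recession cone is given by $A(x)\in K$, $x_0\ge0$ and $|x_i|\le Rx_0$. By the choice of $R$, the set $S$ is bounded if and only if $K\cap L=\emptyset$. If $e\in\operatorname{int}K$, then $S$ has non-empty interior. By Lemma 3.2, the program is infeasible if and only if there are $e\in K$ and a cage that $S$ fits. Checking this takes $O(n^2)$ evaluations of the circuit. ∎

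## 4. Unique certificates for hyperbolic and semidefinite programs

A problem is in $\mathrm{UP}_{\mathbb R}$ if it has a polynomial-time verifier that accepts exactly one real certificate for each yes-instance and none for each no-instance. The length of the certificate is prescribed by the input and polynomially bounded. The weight matrix is unique, but cages are not. We now replace the cage by an analytic center.

### 4.1. Central pairs

**Definition 4.1.** A *polynomial barrier* for $K$ is a list of polynomials $p_1,\dots,p_r$ that are positive and log-concave on $\operatorname{int}K$, and whose product vanishes on the boundary of $K$.

Recall that a form $p$ with $p(e)>0$ is *hyperbolic* with respect to $e$ if $s\mapsto p(x+se)$ has only real roots for each real $x$. Its *hyperbolicity cone* is the closure of the component of $\{p\ne0\}$ containing $e$. By Gårding's results [6], this cone is convex, $p$ is hyperbolic with respect to each of its interior points, and $p$ is log-concave on its interior. So $p$ is a polynomial barrier. The cone consists of the points $x$ for which all coefficients of $s\mapsto p(x+se)$ are nonnegative.

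Given a polynomial barrier, put
$$f_j(t,x)=p_j(A(x)+te)\quad(j\le r),\qquad f_{r+1}=x_0+t,\qquad f_{r+2}=1-|x|^2.$$
For $t>0$ the origin satisfies all constraints of $C_t$ strictly, so $\operatorname{int}C_t$ is defined by the strict constraints. Hence the $f_j(t,\cdot)$ are positive and log-concave on $\operatorname{int}C_t$, and their product vanishes on $\partial C_t$.

For any symmetric $\Lambda$, the function $f_j(t,t^\Lambda x)$ is a nonzero finite sum of real powers of $t$, with polynomials in $x$ as coefficients. Let $t^{w_j}q_j(x)$ be its lowest term, and put $q=\prod_jq_j$. Then $t^{-w_j}f_j(t,t^\Lambda x)\to q_j(x)$ uniformly on compact sets.

**Definition 4.2.** A pair $(\Lambda,u)$, with $\Lambda$ symmetric and $u\in\mathbb R^n$, is *central* if

- (a) $t^\Lambda u\in C_t$ for small $t$, and $q_j(u)>0$ for all $j$;
- (b) $\sum_j\nabla q_j(u)/q_j(u)=0$;
- (c) there is no $v\ne0$ such that all directional derivatives $\partial_vq_j$ vanish identically.

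**Theorem 4.3.** *There is exactly one central pair $(\Lambda,u)$. Its matrix is the weight matrix, and $u\in\operatorname{int}D$.*

We first isolate two facts that hold for every symmetric $\Lambda$, with $D_t=t^{-\Lambda}C_t$.

**Lemma 4.4.**

1. *Suppose that $q(u)\neq0$ and $u\in D_t$ for small $t$. Let $U$ be the component of $\{q\ne0\}$ containing $u$. Then each compact subset of $U$ lies in $D_t$ for small $t$.*
2. *Let $t_k\to0$, and let $G$ be a non-empty open convex set, each point of which lies in $D_{t_k}$ for large $k$. Then every $q_j$ is positive and log-concave on $G$.*

*Proof.* (1) Enlarge the subset to a compact connected set $E\subset U$ containing $u$. For small $t$, the product of the $f_j(t,t^\Lambda x)$ has no zero on $E$. So $E$ meets $D_t$ but not its boundary, and $E\subset D_t$.

(2) Each point of $G$ is interior to a simplex with vertices in $G$, so it lies in $\operatorname{int}D_{t_k}$ for large $k$. Passing to the limit gives $q_j\ge0$ on $G$ and
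$$q_j((1-\theta)x+\theta y)\ge q_j(x)^{1-\theta}q_j(y)^\theta\qquad(x,y\in G,\ 0<\theta<1).$$
Hence $G\cap\{q_j>0\}$ is convex. It is dense in $G$, because $q_j$ is a nonzero polynomial. A dense convex subset of an open convex set is the whole set [22, Theorem 6.3]. ∎

*Proof of Theorem 4.3.* For existence, let $\Lambda$ be the weight matrix. By Lemma 4.4(2), all $q_j$ are positive on $\operatorname{int}D$. By Lemma 4.4(1), the component of $\{q\neq0\}$ containing $\operatorname{int}D$ lies in $D$, so it equals $\operatorname{int}D$. Thus $q$ vanishes on $\partial D$ and attains its maximum over $D$ at an interior point $u$. This gives (a) and (b). If (c) failed, $q$ would be constant on a line through $u$. This is impossible, because the line meets $\partial D$.

Now let $(\Lambda,u)$ be any central pair, and let $U$ be the component of $\{q\ne0\}$ containing $u$.

*Step 1: $U$ is convex and bounded.* By Lemma 4.4(1), each point of $\operatorname{conv}U$ lies in $D_t$ for small $t$. By Lemma 4.4(2), $q$ is positive and log-concave on $\operatorname{conv}U$. So $U=\operatorname{conv}U$, and (b) gives $0<q\le q(u)$ on $U$.

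If $U$ were unbounded, there would be $v\ne0$ with $U+\mathbb R_+v\subset U$. For $x\in U$, the polynomial $s\mapsto q(x+sv)$ would be positive and bounded on $\mathbb R_+$, hence a nonzero constant. Each factor $q_j(x+sv)$ would then be constant in $s$. So all $\partial_vq_j$ would vanish on the open set $U$, contrary to (c).

*Step 2: $\Lambda$ is the weight matrix.* By Lemma 4.4(1), the sets $D_t$ contain a fixed ball for small $t$. Choose $\rho>\sup_{x\in U}|x|$. We claim that $D_t$ lies in the ball of radius $\rho$ around $0$ for small $t$.

Otherwise, by convexity and compactness, there are $t_k\to0$ and $x^k\in D_{t_k}$ with $|x^k|=\rho$ and $x^k\to x$. Consider the open convex set
$$G=\bigcup_{0\le\theta<1}\big((1-\theta)U+\theta x\big).$$
A point $(1-\theta)y+\theta x$ of $G$ equals $(1-\theta)y^k+\theta x^k$ for a sequence $y^k\to y$. By Lemma 4.4(1), $y^k\in D_{t_k}$ for large $k$, so the point lies in $D_{t_k}$ too. Lemma 4.4(2) gives $q>0$ on $G$. Hence $G=U$, and $x$ is in the closure of $U$. This contradicts $|x|=\rho$.

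*Step 3: $u$ is determined.* Since $D_t$ contains a fixed ball around $u$, we have $u\in\operatorname{int}D$. By the existence part, $U=\operatorname{int}D$. By Step 1, $u$ maximizes $q$ there. If there were a second maximizer, log-concavity would make $q$ constant on the segment joining the two, and hence on their line. But this line meets $\partial D$, where $q=0$. ∎

### 4.2. Membership in UP$_{\mathbb R}$ ∩ co-UP$_{\mathbb R}$

**Theorem 4.4.** *Consider inputs as in Theorem 3.4, together with a point $e\in\operatorname{int}K$ and a densely encoded polynomial barrier. Feasibility and the recognition of each feasibility type are in $\mathrm{UP}_{\mathbb R}\cap\text{co-UP}_{\mathbb R}$. In particular, this holds for hyperbolic programs given by $L$, $e$ and a densely encoded form that is promised to be hyperbolic with respect to $e$.*

*Proof.* The verifier fixes $a_0,\dots,a_m$ from the input by a deterministic rule. The certificate consists of $\Lambda$, the nondecreasing list of its $n$ eigenvalues, and $u$.

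The verifier checks the list and computes an eigenbasis by Gaussian elimination. In this basis $t^\Lambda$ is diagonal, so $q_j$ is read off from the expansion of $f_j$. That expansion has polynomial size, as in the proof of Theorem 3.4. Condition (a) is also checked as in that proof. Condition (b) is an evaluation, and (c) says that an explicit linear system in $v$ has only the zero solution.

By Theorem 4.3, exactly one certificate passes these tests. Theorem 2.5, with $y=u$, then gives the feasibility type. The verifier accepts if this is the type asked for, and the verifier for the complement accepts if it is not.

For a hyperbolic program, the coefficients of $s\mapsto p(x+se)$ provide the dense formula, and $p$ is the barrier. ∎

We turn to the cone of positive semidefinite $d\times d$ matrices, with $e=I$ and barrier $p_1=\det$. The determinant has exponential dense size, so a further argument is needed.

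**Theorem 4.5.** *The feasibility problem for semidefinite programming, with the matrices $a_0,\dots,a_m$ as input, is in $\mathrm{UP}_{\mathbb R}\cap\text{co-UP}_{\mathbb R}$. So is the problem of recognizing each feasibility type.*

We obtain $q_1$ from a second canonical rescaling, which acts on $\mathbb R^d$. For symmetric matrices $\Lambda$ and $B$ of sizes $n$ and $d$, consider the affine pencils
$$X_t(x)=t^{-B}\big(A(t^\Lambda x)+tI\big)t^{-B}.$$

**Lemma 4.6.** *Let $(\Lambda,u)$ be the central pair. There is exactly one symmetric $B$ such that $X_t$ converges, as $t\to0$, to a pencil $X$ with $X(u)\succ0$.*

*Proof.* For $v\in\mathbb R^d$ put
$$\|v\|'_t=\max_{x\in C_t}\big(v^T(A(x)+tI)v\big)^{1/2}.$$
This is a maximum of seminorms and is at least $\sqrt t\,|v|$, so it is a norm. It is semialgebraic and nondecreasing in $t$. By Lemma 2.4, exactly one symmetric $B$ satisfies $\|t^{-B}v\|'_t\asymp|v|$, that is,
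$$\max_{x\in D_t}v^TX_t(x)v\asymp|v|^2.\tag{$*$}$$

For this $B$ we have $0\preceq X_t(x)\preceq cI$ on $D_t$, and $D_t$ contains a fixed ball. So the coefficients of $X_t$ are bounded. They are semialgebraic in $t$, and therefore converge to those of a pencil $X$. For $v\ne0$, the affine function $v^TX(x)v$ is nonnegative on $D$, and it is not identically zero by $(*)$. It is thus positive at the interior point $u$. Hence $X(u)\succ0$.

Conversely, suppose that $X_t\to X$ and $X(u)\succ0$ for some $B$. For small $t$ the sets $D_t$ are uniformly bounded and contain $u$. So $(*)$ holds, and this determines $B$. ∎

*Proof of Theorem 4.5.* The certificate consists of $\Lambda$, $B$, their nondecreasing lists of eigenvalues, and $u$. The verifier checks the lists and computes the spectral projectors $P_\lambda$ of $\Lambda$ and $Q_\beta$ of $B$. Then
$$X_t(x)=\sum_\beta t^{1-2\beta}Q_\beta+\sum_{\lambda,\beta,\beta'}t^{\lambda-\beta-\beta'}Q_\beta A(P_\lambda x)Q_{\beta'}.$$
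It collects terms with equal exponents and checks that those with negative exponent vanish. The terms with exponent zero form $X$. It then checks that $X(u)\succ0$.

If these tests succeed, then $A(t^\Lambda u)+tI\succ0$ for small $t$. Moreover $q_1=\det X$, because
$$\det\big(A(t^\Lambda x)+tI\big)=t^{2\operatorname{tr}B}\det X_t(x).$$
Let $X'$ be the linear part of $X$. Then
$$\partial_vq_1(u)/q_1(u)=\operatorname{tr}\big(X(u)^{-1}X'(v)\big).$$
Also, $\partial_vq_1\equiv0$ if and only if $X'(v)=0$. Indeed, if $\det(X(u)+sX'(v))$ is constant in $s$, then all eigenvalues of the symmetric matrix $X(u)^{-1/2}X'(v)X(u)^{-1/2}$ vanish. The polynomials $q_2$ and $q_3$ have degree at most two and are computed directly. So (a), (b) and (c) can be checked in polynomial time.

By Theorem 4.3 and Lemma 4.6, exactly one certificate passes all tests. We conclude with Theorem 2.5 as before. ∎

**Example 4.7.** Consider the standard weakly infeasible program [16, Example 4.2]. Here
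$$A(x)=\begin{pmatrix}0&x_0\\x_0&x_1\end{pmatrix},\qquad \Lambda=B=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\qquad X(x)=\begin{pmatrix}1&x_0\\x_0&x_1\end{pmatrix}.$$
We find $q=(x_1-x_0^2)\,x_0\,(1-x_1^2)$ and $D=\{x_0\ge0,\ x_0^2\le x_1\le1\}$. The certificate is completed by $u=(21^{-1/4},\sqrt{3/7})$. It gives $\nu=1/2$, which proves weak infeasibility.

## Appendix A. Evaluation alone does not suffice

The verifiers of Section 4 use the coefficients of the barrier or its determinantal form. We show that its values are not enough. The construction uses the chain of squares from Khachiyan's example, see [19].

**Proposition A.1.** *For each $k\ge1$ there are a hyperbolic form $p$ of degree $4k^2+5k+1$ in $k+2$ variables, and an affine space $L$ missing its cone, with the following property. For every set $Z$ of fewer than $2^k$ real points, some form of the same degree, hyperbolic with respect to the same point, agrees with $p$ on $Z$ and has a cone that meets $L$.*

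So a verifier that sees a hyperbolic form only through its values needs at least $2^k$ evaluations to accept a proof of infeasibility for this program.

*Proof.* Use variables $y,z,s_1,\dots,s_k$, and put $s_{k+1}=z$. Define the rational functions
$$r_j=s_{j+1}^2/s_j,\qquad r_{k+j}=z^2/s_j\qquad(1\le j\le k).$$
Let $G(w)$ be a form of degree $4k$ in $w=(w_0,\dots,w_{2k})$ with $G(1,0,\dots,0)=1$, to be chosen below. Put
$$H_\epsilon(y,w)=\prod_{i=1}^{2k}\big(y^2-|w|^2/i\big)+\epsilon G(w).$$
For $|w|=1$, the roots of $H_0$ in $y$ are real and simple. So for small $\epsilon\ge0$ the form $H_\epsilon$ is hyperbolic with respect to $(1,0)$. Its open cone is $\Gamma_\epsilon=\{y>\rho_\epsilon(w)\}$, where the largest root satisfies $\rho_\epsilon(w)<2|w|$ for $w\neq0$. Define
$$\Phi=\Big(y-2\sum_{i=1}^{2k}r_i,\ z,\ r_1,\dots,r_{2k}\Big),\qquad p_\epsilon=z\,(s_1\cdots s_k)^{4k+1}H_\epsilon(\Phi).$$
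Then $p_\epsilon$ is a form of the stated degree, divisible by $zs_1\cdots s_k$. We take $p=p_0$, which does not depend on $G$, and $L=\{y=z=1\}$.

*Hyperbolicity.* Let $\Omega_\epsilon$ be the set where $z,s_1,\dots,s_k>0$ and $\Phi\in\Gamma_\epsilon$. It is the strict epigraph of a continuous function on an open orthant, and it contains $e=(8k,1,\dots,1)$. The form $p_\epsilon$ is positive on $\Omega_\epsilon$ and vanishes on its boundary. So $\Omega_\epsilon$ is a component of $\{p_\epsilon\neq0\}$.

For complex numbers $a,b$ with $\operatorname{Im}a=\operatorname{Im}b=1$, we have $\operatorname{Im}(a^2/b)\le1$. Indeed, $a=b+\gamma$ with $\gamma$ real, and $a^2/b=b+2\gamma+\gamma^2/b$. Hence, for real $x$,
$$\operatorname{Im}\Phi(x+\mathrm ie)=\Phi(e)+\sum_{i=1}^{2k}\delta_ig_i\qquad\text{with }\delta_i\ge0,$$
where $g_i$ has $y$-coordinate $2$, $w_i$-coordinate $-1$ and all other coordinates zero. Since $\Phi(e)$ and the $g_i$ lie in $\Gamma_\epsilon$, so does this imaginary part. The form $H_\epsilon$ is hyperbolic with respect to each point of $\Gamma_\epsilon$, so $p_\epsilon(x+\mathrm ie)\ne0$. By homogeneity, $p_\epsilon$ is hyperbolic with respect to $e$. Its cone is the closure of $\Omega_\epsilon$.

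*Feasibility.* On $\Omega_0$ we have $y>z+2r_{k+1}$. So $(y-z)s_1\ge2z^2$ on its closure, which therefore misses $L$.

For $\epsilon>0$ we have $H_\epsilon(y,1,0,\dots,0)>0$ for all $y\ge1$. Hence $(1,1,0,\dots,0)\in\Gamma_\epsilon$. On $L$, take $s_j=T^{3^{k-j}}$ and let $T\to\infty$. All $r_i$ tend to zero, so $L$ meets $\Omega_\epsilon$.

*Choice of $G$.* At the points of $Z$ where $zs_1\cdots s_k=0$, both $p_\epsilon$ and $p_0$ vanish. On the remaining points put $\sigma_j=z/s_j$. The $2^k$ multilinear monomials in $\sigma$ are linearly dependent on these points. Divide a nontrivial relation by its lexicographically smallest term. This gives
$$1+\sum_\gamma c_\gamma\sigma^\gamma=0,$$
where each $\gamma\in\{-1,0,1\}^k$ has first nonzero entry $+1$. If that entry is in position $i$, then
$$\sigma^\gamma=\prod_{j=i}^k\frac{r_j}{z}\ \prod_{j=i+1}^k\Big(\frac{r_{k+j}}z\Big)^{\gamma_j+1},$$
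because the first product equals $\sigma_i/(\sigma_{i+1}\cdots\sigma_k)$. The right side is a nonconstant monomial of degree at most $3k$ in the quotients $r_j/z$.

Multiplying the relation by $z^{4k}$ therefore gives a form $G$ of degree $4k$ with $G(1,0,\dots,0)=1$, such that $G(z,r_1,\dots,r_{2k})=0$ at the remaining points. With this choice, $p_\epsilon=p_0$ on $Z$, and any small $\epsilon>0$ proves the proposition. ∎
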